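\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title[All limit laws of the de Haan--Resnick estimator]{All limit laws of the de Haan--Resnick estimator and their domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The de Haan--Resnick estimator $(X_{n,n}-X_{n-k,n})/\log k$ is known to have a Gumbel limit for Pareto-type tails and in part of the Gumbel domain of attraction. We assume nothing about the distribution or the norming constants. For nondecreasing sequences $k$ satisfying a mild growth condition, we find all nondegenerate limit laws and their domains of attraction. The limits are the extreme value laws of index $\gamma\ge-1/2$, the convolutions of the law of index $-1/2$ with a normal law, the normal law and the lognormal laws. We also characterize consistency. Examples show that all these limits occur, and that every probability law is a limit if $k$ need not be monotone.
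\end{abstract}

\maketitle

\section{Introduction and results}\label{sec1}

City sizes, incomes and many other data are modelled by power laws whose exponent has to be estimated. On a logarithmic scale, one observes independent variables $X_1,\dots,X_n$ whose distribution function $F$ satisfies, for some $c>0$,
\begin{equation}\label{Ac}
\lim_{y\to\infty}\frac{1-F(y+x)}{1-F(y)}=e^{-x/c},\qquad x\in\R .
\end{equation}
Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics. The estimator of de Haan and Resnick \cite{HR} is
\[
T_n=(X_{n,n}-X_{n-k,n})/\log k ,
\]
where the integers $k=k_n$ satisfy
\begin{equation}\tag{K}
k_n\to\infty,\qquad k_n/n\to0 .
\end{equation}
Throughout, $G$ and $Z$ are independent, $G$ has the Gumbel law $\Lambda(x)=\exp(-e^{-x})$, and $Z$ has the standard normal law $\Phi$, with density $\varphi$. Under \eqref{Ac} one has $T_n\toP c$, and under further conditions \cite{HR}
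\begin{equation}\label{HR}
(\log k)(T_n-c)/c\tod G .
\end{equation}

Lo \cite{Lo} treated lighter tails. He assumed
\begin{itemize}
\item[(H1)] $F(\log(\cdot))$ belongs to the domain of attraction $D(\Lambda)$;
\item[(H2)] $F$ is continuous and strictly increasing near its upper endpoint.
\end{itemize}
Let $Q$ be the quantile function, $r$ the auxiliary function in \eqref{DA} below, and $B_n=Q(1-1/n)-Q(1-k/n)$. Lo's theorem states that $T_n\toP0$ and that
\begin{equation}\label{Lo}
\frac{(\log k)T_n-B_n}{r(k/n)}\tod\lambda G\qquad\text{if}\quad \frac{r(1/n)}{r(k/n)}\to\lambda\in[0,\infty).
\end{equation}
The limit is degenerate when $\lambda=0$. Gardes and Girard \cite{GG} and Fraga Alves, Neves and Ros\'ario \cite{FNR} studied other statistics that combine the maximum with intermediate order statistics. Under second order conditions they found extreme value limits when the extreme value index exceeds $-1/2$, normal limits when it is below $-1/2$, and a contribution from both at $-1/2$. For $X_{n-k,n}$ alone, with regularly growing $k$, the limits are normal or lognormal up to sign (Chibisov \cite{Ch}, Wu \cite{Wu}; see also Balkema and de Haan \cite{BH}).

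The results of \cite{HR,Lo,GG,FNR} give sufficient conditions inside a domain of attraction. Here $F$ is arbitrary, and we give necessary and sufficient conditions for $T_n$ to have a limit law. The difficulty is that the difference $X_{n,n}-X_{n-k,n}$ can converge although its two terms, on the same scale, do not. The results are stated below, the proofs are in Section \ref{sec2}, and Section \ref{sec3} contains examples.

We need some notation. Put $e_\gamma(x)=(e^{\gamma x}-1)/\gamma$ and $e_0(x)=x$. The law $\Lambda_\gamma$ of $e_\gamma(G)$ is the extreme value law of index $\gamma$. By \cite[Theorem 1.1.6]{HF}, $F\in D(\Lambda_\gamma)$ if and only if, for some positive function $r$,
\begin{equation}\label{DA}
\lim_{u\downarrow0}\frac{Q(1-ue^{-x})-Q(1-u)}{r(u)}=e_\gamma(x),\qquad x\in\R .
\end{equation}
Let $h(t)=Q(1-e^{-t})$ for $t\ge1$, $h(t)=h(1)$ for $t<1$, and $t_n=\log(n/k_n)$. Given constants $a_n>0$, define
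\begin{gather*}
W_n=\frac{(\log k)T_n-B_n}{a_n},\\
f_n(x)=\frac{h(\log n+x)-h(\log n)}{a_n},\qquad
g_n(x)=\frac{h(t_n+x/\sqrt k)-h(t_n)}{a_n}.
\end{gather*}
Every increasing affine normalization of $T_n$ has the form $W_n+c_n$. Put also $z_0=\Phi^{-1}(1/e)$ and $\nu(x)=\Phi^{-1}(\Lambda(x))-z_0$.

Finally, we say that $k$ satisfies (KM) if it satisfies (K), is ultimately nondecreasing, and
\begin{equation}\label{growth}
(\lambda k_n-k_{[\lambda n]})/\sqrt{k_n}\to+\infty\qquad\text{for every }\lambda>1 .
\end{equation}
This covers all nondecreasing unbounded sequences that are regularly varying of index less than $1$, such as $[(\log n)^\ell]$ and $[n^\theta]$ with $\ell>0$ and $0<\theta<1$. It also covers $[n/(\log n)^\ell]$.

\begin{theorem}\label{main}
Let $F$ be any distribution function.

\noindent{\rm(i)} Let $0\le c<\infty$. Then $T_n\toP c$ for every $k$ satisfying {\rm(K)} if and only if
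\begin{equation}\label{cons}
\{h(t+s)-h(t)\}/s\to c\qquad\text{as }\min(s,t)\to\infty .
\end{equation}

\noindent{\rm(ii)} Let $k$ satisfy {\rm(KM)} and let $a_n>0$. There are constants $c_n$ for which $W_n+c_n$ has a nondegenerate limit law if and only if, after $(a_n)$ is multiplied by a positive constant, one of the following holds pointwise on $\R$:
\begin{itemize}
\item[(a)] $f_n\to e_\gamma$ and $g_n\to0$, for some $\gamma>-1/2$;
\item[(b)] $f_n\to e_{-1/2}$ and $g_n\to\sigma e_0$, for some $\sigma\ge0$;
\item[(c)] $f_n-\sqrt{1-\sigma_n^2}\,\nu\to0$ and $g_n-\sigma_ne_0\to0$, for some $\sigma_n\in[0,1]$;
\item[(d)] $f_n\to0$ and $g_n\to e_{-\beta}$, for some $\beta>0$.
\end{itemize}
In these four cases we have, respectively,
\begin{gather*}
W_n\tod e_\gamma(G),\qquad W_n\tod e_{-1/2}(G)+\sigma Z,\\
W_n+z_0\sqrt{1-\sigma_n^2}\tod Z,\qquad W_n\tod e_\beta(Z).
\end{gather*}
If the upper endpoint of $F$ is infinite, only {\rm(a)} with $\gamma\ge0$ is possible. The sufficiency of {\rm(a)--(d)} requires only {\rm(K)}.
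\end{theorem}

For the Gumbel law this gives a simple criterion, which includes the case $\lambda=0$ of \eqref{Lo}.

\begin{corollary}\label{c1}
Let $k$ satisfy {\rm(KM)}. Some normalization of $T_n$ converges to the Gumbel law if and only if $F\in D(\Lambda)$ and
\begin{equation}\label{osc}
Q\Big(1-\frac{k-\sqrt k}{n}\Big)-Q\Big(1-\frac kn\Big)=o\big(r(1/n)\big).
\end{equation}
In that case $\{(\log k)T_n-B_n\}/r(1/n)\tod G$. If $F\in D(\Lambda)$ and \eqref{osc} fails, no normalization of $T_n$ has a nondegenerate limit.
\end{corollary}

We also obtain a converse to the theorem of de Haan and Resnick.

\begin{corollary}\label{c2}
Let $k$ satisfy {\rm(KM)} and let $c>0$. Then \eqref{HR} holds if and only if \eqref{Ac} holds and $B_n-c\log k\to0$.
\end{corollary}

\begin{corollary}[Particular cases]\label{c3}
Suppose that $Q$ is absolutely continuous near $1$ and that $r(u)=uQ'(1-u)$ is regularly varying at $0$ with index $-\gamma$. Let $k$ satisfy {\rm(K)} and put $\omega_n=r(k/n)/\{\sqrt k\,r(1/n)\}$.
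\begin{itemize}
\item[1)] If $\omega_n\to\sigma<\infty$, then $W_n\tod e_\gamma(G)+\sigma Z$ with $a_n=r(1/n)$. This holds with $\sigma=0$ whenever $\gamma>-1/2$.
\item[2)] If $\omega_n\to\infty$, then $W_n\tod Z$ with $a_n=r(k/n)/\sqrt k$. This holds whenever $\gamma<-1/2$.
\end{itemize}
In particular, for a standard normal sample, $\sqrt{2\log n}\,\{(\log k)T_n-B_n\}\tod G$ for every $k$ satisfying {\rm(K)}.
\end{corollary}

\begin{remark}
Lo's theorem is recovered as follows. (H1) gives $h(t+1)-h(t)\to0$, hence \eqref{cons} with $c=0$. For any $F\in D(\Lambda)$, the choice $a_n=r(k/n)$ in \eqref{Lo} gives $f_n\to\lambda e_0$ and $g_n\to0$, and Lemma \ref{l1} applies.

The main new result is the necessity in part (ii). The sufficiency of \eqref{cons} is already used for a particular distribution in \cite[Remark 1]{Lo}, and Corollary \ref{c3} is the analogue for $T_n$ of the results of \cite{GG,FNR}. Two standard devices enter our proof: subsequential limits of normalized quantile increments, as in \cite{CM}, and small changes of the sample size, as in \cite{Ch,BH}. The tools that separate the two order statistics are Lemmas \ref{l4} and \ref{l5}.
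\end{remark}

\section{Proofs of the results}\label{sec2}

We start with six lemmas. We then deduce Corollaries \ref{c1} and \ref{c2} from the theorem, prove the theorem, and finish with Corollary \ref{c3}.

Let $\M$ be the set of nondecreasing functions $\R\to\R$, two of them being identified if their difference is constant almost everywhere. Thus $f\in\M$ is the same thing as the locally finite measure $df$. We give $\M$ the vague topology, which is metrizable. Convergence in $\M$ means convergence at the continuity points of the limit, after suitable constants are added. Write $f^s=f(\cdot+s)$. We shall use two elementary facts.
\begin{itemize}
\item An element $f\in\M$ is determined by the law, up to translation, of $f(G)$ or of $f(Z)$.
\item If $\xi_n$ and $\alpha_n\xi_n$, with $\alpha_n>0$, both have nonzero limits in $\M$ or $\M^2$, then $\alpha_n$ converges in $(0,\infty)$.
\end{itemize}

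The first lemma is a form of the well-known asymptotic independence of extreme and intermediate order statistics; see \cite{FR}.

\begin{lemma}\label{l1}
Under {\rm(K)}, the total variation distance between the laws of $W_n$ and $f_n(G)-g_n(Z)$ tends to $0$. If $W_n+c_n$ is tight, then $c_n$, $f_n(x)$ and $g_n(x)$ are bounded in $n$ for every $x$.
\end{lemma}

\begin{proof}
Let $E_{i,n}$ be standard exponential order statistics. Put $G_n=E_{n,n}-\log n$ and $Z_n=\sqrt k(E_{n-k,n}-t_n)$. By the quantile transformation we may take $W_n=f_n(G_n)-g_n(Z_n)$ outside an event of vanishing probability.

The variable $E_{n,n}-E_{n-k,n}$ is independent of $Z_n$ and is distributed as the maximum of $k$ standard exponentials. So $(G_n,Z_n)$ has density $p_k(x-z/\sqrt k)q_n(z)$, where $q_n$ is the density of $Z_n$ and $p_k(y)=e^{-y}(1-e^{-y}/k)_+^{k-1}\to\Lambda'(y)$ locally uniformly. The density of $E_{n-k,n}$ is proportional to $(1-e^{-t})^{n-k-1}e^{-(k+1)t}$. Taylor's and Stirling's formulas give
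\[
\frac{q_n(z)}{q_n(0)}\to e^{-z^2/2},\qquad
q_n(0)=\sqrt k\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\to\frac1{\sqrt{2\pi}} .
\]
Scheff\'e's lemma proves the first assertion.

Let $x\ge0$. On the event $\{G\ge x,\ Z\le-x\}$, which has positive probability, $f_n(G)-g_n(Z)\ge f_n(x)-g_n(-x)$. So tightness bounds $f_n(x)-g_n(-x)+c_n$ above. Likewise it bounds $f_n(-x)-g_n(x)+c_n$ below. As $f_n$ and $g_n$ are nondecreasing and vanish at $0$, the second assertion follows.
\end{proof}

\begin{lemma}\label{l2}
Under {\rm(KM)}, for every $u\in\R$ there are integers $m=m(n,u)$ such that $m/n\to1$, $k_m/k_n\to1$ and $\sqrt{k_n}(t_m-t_n)\to u$.
\end{lemma}

\begin{proof}
Monotonicity of $k$ gives $t_{i+1}-t_i\le1/i$ for large $i$. Fix $\lambda>1$. Since $-\log y\ge1-y$,
\[
t_{[\lambda n]}-t_n\ge\frac{\lambda k_n-k_{[\lambda n]}}{\lambda k_n}+O(1/n),
\]
so $\sqrt{k_n}(t_{[\lambda n]}-t_n)\to\infty$. For $p=\lceil n/\lambda\rceil$ we have $t_n-t_p\ge t_{[\lambda p]}-t_p-\lambda/n$ and $k_p\le k_n$. Hence also $\sqrt{k_n}(t_n-t_p)\to\infty$.

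Let $m$ be the first index after $p$ with $t_m\ge t_n+u/\sqrt{k_n}$. For large $n$ we have $p<m\le\lambda n$, and the overshoot is at most $\lambda/n$. Letting $\lambda\downarrow1$ slowly enough with $n$ gives the first and third assertions. Finally, $k_m/k_n=(m/n)e^{t_n-t_m}\to1$.
\end{proof}

Choose $N$ such that $t_{m(n,1)}>t_n$ for $n\ge N$. A \emph{chain} is a sequence defined by $n_{j+1}=m(n_j,1)$, with $t_{n_0}\ge\log N$. Since $t_n\le\log n$, induction shows that $n_j\ge\exp(t_{n_0})$ and that $t_{n_j}$ is strictly increasing. The $n_j$ are therefore distinct, and
\[
n_j\to\infty,\qquad t_{n_j}\to\infty,\qquad n_{j+1}/n_j\to1,\qquad t_{n_{j+1}}-t_{n_j}\sim k_{n_j}^{-1/2}.
\]
Along a chain we put
\begin{equation}\label{dj}
d_j=h(t_{n_{j+1}})-h(t_{n_j})=a_{n_j}\,g_{n_j}\big(1+o(1)\big).
\end{equation}

\begin{lemma}\label{l3}
If $0\ne f\in\M$ and $f^s$ is a multiple of $f$ for all $s\in(0,1)$, then $f$ is a multiple of some $e_\gamma$.
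\end{lemma}

\begin{proof}
Composing shifts gives $f^s=c(s)f$ for all real $s$, with $c$ continuous and $c(s+s')=c(s)c(s')$. Thus $c(s)=e^{\gamma s}$, and the measure $e^{-\gamma x}df(x)$ is translation invariant.
\end{proof}

\begin{lemma}\label{l4}
Let $Y$ be independent of $Z$, with a characteristic function that is nonzero on a dense set. Let $g\in\M$, and let $\xi=Y-g(Z)$ be nondegenerate. Suppose that
\[
Y-g(Z+u)\eqd A(u)\xi+C(u),\qquad A(u)>0,\quad u\in\R,
\]
and that $A$ has a maximum or a minimum at $0$. Then $g=\sigma e_0$ for some $\sigma\ge0$.
\end{lemma}

\begin{proof}
By convergence of types, $(A,C)$ is continuous and equals $(1,0)$ at $0$. For $\psi$ with $\psi'$ continuous and compactly supported, put $J_\psi(a,b)=\E\psi(a\xi+b)$. This is a $C^1$ function for $a>0$. Its gradient at $(1,0)$ is $(\E[\xi\psi'(\xi)],\E\psi'(\xi))$. These gradients span $\R^2$ as $\psi$ varies, because $\E[(p\xi+q)\psi'(\xi)]=0$ for all $\psi$ forces $p\xi+q=0$ almost surely. Moreover
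\[
J_\psi(A(u),C(u))=\E\big[\psi(\xi)e^{uZ-u^2/2}\big],
\]
and the right side is differentiable in $u$. The inverse function theorem, applied to two functions $J_\psi$ with independent gradients, shows that $A$ and $C$ are differentiable at $0$. Then $A'(0)=0$, and with $\sigma=-C'(0)$ we get
\[
\E[Z\psi(\xi)]=-\sigma\,\E\psi'(\xi).
\]

By a smooth cutoff this extends to $\psi(x)=e^{-itx}$. Cancelling the factor $\E e^{-itY}$ gives $\E[Ze^{itg(Z)}]=it\sigma\,\E e^{itg(Z)}$ for a dense set of $t$, hence for all $t$. Fourier inversion yields the Stein-type identity
\begin{equation}\label{stein}
\E[Z\psi(g(Z))]=\sigma\,\E\psi'(g(Z)),\qquad\psi\in C_c^\infty(\R).
\end{equation}

Let $V$ be the distribution function of $g(Z)$. As $g$ is nondecreasing, $\E[Z;\,g(Z)>y]=\varphi(\Phi^{-1}(V(y)))$, where $\varphi(\pm\infty)=0$. So the left side of \eqref{stein} is $\int\psi'(y)\varphi(\Phi^{-1}(V(y)))\,dy$. Hence
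\[
\sigma\,dV(y)-\varphi(\Phi^{-1}(V(y)))\,dy
\]
is a constant multiple of Lebesgue measure. Its mass on $[y,y+1]$ tends to $0$ as $y\to\infty$, so it vanishes. In particular $\sigma\ge0$.

If $\sigma=0$, then $V$ takes only the values $0$ and $1$, and $g$ is constant. If $\sigma>0$, then $V$ is continuous, hence $C^1$, and $(\Phi^{-1}\circ V)'=1/\sigma$ on the interval $\{0<V<1\}$. By continuity of $V$ this interval is $\R$. So $g(Z)$ is normal with variance $\sigma^2$, that is, $g=\sigma e_0$.
\end{proof}

A law has a \emph{normal component} if it is the convolution of some law with a nondegenerate normal law.

\begin{lemma}\label{l5}
Let $f\in\M$. For all but countably many $s\in\R$, the law of $f(G+s)$ has no normal component, and its characteristic function is nonzero on a dense set.
\end{lemma}

\begin{proof}
Put $\theta=e^s$. Then
\[
\E e^{itf(G+s)}=\theta\int_0^\infty e^{itf(-\log y)}e^{-\theta y}\,dy .
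\]
For fixed $t$ this is analytic in $\theta>0$. It is not identically zero, by uniqueness of Laplace transforms. So, outside a countable set of $s$, it is nonzero for all rational $t$.

If $H$ is the distribution function of $f(G)$, that of $f(G+s)$ is $H^\theta$. Suppose that $H^\theta$ has a normal component of variance $v>0$. Its density then extends to an entire function bounded by a constant times $\exp\{(\operatorname{Im}y)^2/(2v)\}$. So $H^\theta$ extends to an entire function $V_\theta$ of order at most $2$, positive on $\R$.

This function has a complex zero. Otherwise, by Hadamard's theorem, $\log V_\theta$ would be a polynomial tending to $0$ at $+\infty$ and to $-\infty$ at $-\infty$. If $H^{\theta'}$ also has a normal component, then $\theta'V_\theta'/V_\theta=\theta V_{\theta'}'/V_{\theta'}$ on $\R$, hence as meromorphic functions. Comparing residues at a zero of $V_\theta$ shows that $\theta'/\theta$ is rational. So only countably many $\theta$ give a normal component.
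\end{proof}

Under \eqref{DA}, put $\rho(t)=r(e^{-t})$. By monotonicity \eqref{DA} holds locally uniformly. Since $\rho(t)\sim\{h(t+1)-h(t)\}/e_\gamma(1)$, also $\rho(t+x)/\rho(t)\to e^{\gamma x}$ locally uniformly. Iterating this gives, under (K),
\begin{equation}\label{potter}
r(1/n)/r(k/n)=k^{\gamma+o(1)} .
\end{equation}

\begin{lemma}\label{l6}
Let $F\in D(\Lambda_\gamma)$ and let $k$ satisfy {\rm(KM)}. Along any chain, $\liminf d_j/r(1/n_j)=0$ if $\gamma>-1/2$, and $\limsup d_j/r(1/n_j)=\infty$ if $\gamma<-1/2$.
\end{lemma}

\begin{proof}
Put $d_j^*=(t_{n_{j+1}}-t_{n_j})\rho(t_{n_j})$. Sum $d_j$ and $d_j^*$ over the $j$ with $t\le t_{n_j}<t+1$. The first sum telescopes and the second is a Riemann sum. Both are asymptotic to $e_\gamma(1)\rho(t)$ as $t\to\infty$. So $d_j/d_j^*$ tends neither to $0$ nor to $\infty$. By \eqref{potter}, $d_j^*/r(1/n_j)=k_{n_j}^{-\gamma-1/2+o(1)}$, and the lemma follows.
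\end{proof}

\subsection*{Proof of Corollaries \ref{c1} and \ref{c2}}
Among the limits in the theorem, only that of (a) with $\gamma=0$ is of Gumbel type. Indeed, those of (b) and (c) have at most Gaussian right tails, and that of (d) is bounded below. Case (a) with $\gamma=0$ means that $F\in D(\Lambda)$, $a_n\sim r(1/n)$ and $g_n\to0$.

If $F\in D(\Lambda)$, no other case can occur. Since $f_n(x)=\{r(1/n)/a_n\}(x+o(1))$, this is clear for (b) and for (a) with $\gamma\ne0$. As $\nu$ is not linear, (c) or (d) would give $r(1/n)/a_n\to0$, with $\sigma_n\to1$ in (c). By \eqref{dj} we would have $d_j/r(1/n_j)\to\infty$, contrary to Lemma \ref{l6}.

It remains to show that, for $F\in D(\Lambda)$ and $a_n=r(1/n)$, condition \eqref{osc} is equivalent to $g_n\to0$. It says that $g_n(x_n)\to0$, where $x_n=-\sqrt k\log(1-k^{-1/2})$ lies in $[1,2]$ for large $n$. So it follows from $g_n\to0$, and it implies $g_n(1)\to0$. Apply the latter at the indices $m=m(n,u)$, for which $a_m\sim a_n$. This gives $g_n(u+2/3)-g_n(u+1/3)\to0$ for every $u$, whence $g_n\to0$. Corollary \ref{c1} is proved.

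By the usual inversion of regular variation, \eqref{Ac} is equivalent to \eqref{DA} with $\gamma=0$ and $r\equiv c$. Then \eqref{osc} is automatic, which gives the sufficiency in Corollary \ref{c2}. Conversely, if \eqref{HR} holds, Corollary \ref{c1} and convergence of types give $F\in D(\Lambda)$, $r(1/n)\to c$ and $B_n-c\log k\to0$. \qed

\subsection*{Proof of part (i) of the theorem}
By Lemma \ref{l1} we may replace $T_n$ by
\[
T_n^*=\{h(\log n+G)-h(t_n+Z/\sqrt k)\}/\log k .
\]
Under \eqref{cons}, $T_n^*\to c$ almost surely.

Conversely, $T_n^*\ge B_n/\log k$ on $\{G\ge0\ge Z\}$, and the reverse inequality holds on $\{G\le0\le Z\}$. So consistency gives $B_n/\log k\to c$ for every $k$ satisfying (K).

Suppose that $h(y_j+s_j)-h(y_j)\ge(c+\varepsilon)s_j$ with $\varepsilon>0$ and $s_j,y_j\to\infty$. Take $n=\lceil e^{y_j+s_j}\rceil$ and $k_n=\lceil ne^{-y_j}\rceil$, along a subsequence on which these $n$ are distinct. Put $k_n=[\sqrt n]$ for all other $n$. Then (K) holds. For the chosen $n$ we have $\log k_n\sim s_j$ and $[t_n,\log n]\supset[y_j,y_j+s_j]$. Hence $\limsup B_n/\log k\ge c+\varepsilon$, a contradiction. Rounding down instead of up excludes $h(y_j+s_j)-h(y_j)\le(c-\varepsilon)s_j$. \qed

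\subsection*{Proof of part (ii) of the theorem}
Sufficiency and the form of the limits follow from Lemma \ref{l1}, because $\nu(G)+z_0$ is standard normal and $-e_{-\beta}(Z)=e_\beta(-Z)$.

For necessity, let $W_n+c_n$ converge to a nondegenerate law $\mu$. By Lemma \ref{l1} and Helly's theorem, the sequence $(f_n,g_n)$ is relatively compact in $\M^2$. Let $\LL$ be the compact set of its limit points. Then
\begin{equation}\label{law}
f(G)-g(Z)\ \text{has law $\mu$, up to translation, for all }(f,g)\in\LL .
\end{equation}
In particular $(0,0)\notin\LL$. As $f_n(0)=g_n(0)=0$, convergence in $\M$ to a continuous limit vanishing at $0$ is locally uniform convergence.

Suppose that $(f_n,g_n)\to(f,g)$ along some sequence of indices. For $m=m(n,u)$, Lemma \ref{l2} gives, along that sequence,
\begin{equation}\label{shift0}
(a_m/a_n)(f_m,g_m)\to(f,g^u).
\end{equation}
Passing to a subsequence on which $(f_m,g_m)$ converges, we find $A(u)>0$ with
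\begin{equation}\label{shift1}
A(u)^{-1}(f,g^u)\in\LL .
\end{equation}
By \eqref{law} and convergence of types, $A$ is uniquely determined and continuous, and $A(0)=1$. Similarly,
\begin{equation}\label{shift2}
(a_{n'}/a_n)f_{n'}\to f^s\qquad\text{if }n'/n\to e^s .
\end{equation}

\medskip\noindent\textbf{Case 1: every $(f,g)\in\LL$ has $f\ne0$.}
Fix $(f,g)\in\LL$ and put
\[
I_s=\{\lambda>0:\ (\lambda f^s,\tilde g)\in\LL\text{ for some }\tilde g\}.
\]
By \eqref{shift2} with $n'=[ne^s]$ and the hypothesis of this case, $I_s$ is nonempty. It is a compact subset of $(0,\infty)$, since $\LL$ is compact and contains no point $(0,\tilde g)$.

Call $s$ \emph{good} if the law of $f(G+s)$ has the two properties in Lemma \ref{l5}. Let $s$ be good, let $\lambda$ be the maximum or the minimum of $I_s$, and let $(\lambda f^s,\tilde g)\in\LL$. Apply \eqref{shift1} to this point. It gives $\lambda/A(u)\in I_s$ for all $u$, so $A$ has an extremum at $0$. By \eqref{law} and Lemma \ref{l4}, $\tilde g=\sigma e_0$.

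Thus $\mu=\mu_0*N(0,\sigma^2)$, where $\mu_0$ is a translate of the law of $\lambda f(G+s)$ and has no normal component. Such a decomposition is unique, because normal characteristic functions can be cancelled. Hence there are $f_*\ne0$ and $\sigma\ge0$, depending only on $\mu$, such that
\begin{equation}\label{unique}
(\lambda f^s,\tilde g)=(f_*,\sigma e_0)
\end{equation}
for all $s$, $\lambda$ and $\tilde g$ as above.

By Lemma \ref{l5} the good $s$ are dense. By continuity, $f^s$ is therefore a positive multiple of $f_*$ for every $s$. In particular $f(G)$ is of the same type as $\mu_0$, so $0$ is good. Now \eqref{unique} shows that the maximum and minimum of $I_0$ coincide. So $I_0=\{1\}$ and $(f,g)=(f_*,\sigma e_0)$. Thus $\LL$ is a single point, and by Lemma \ref{l3} $f_*$ is a multiple of some $e_\gamma$.

After rescaling $a_n$ we have $f_n\to e_\gamma$ and $g_n\to\sigma e_0$ locally uniformly. So $F\in D(\Lambda_\gamma)$ with $r(1/n)\sim a_n$, and $d_j/r(1/n_j)\to\sigma$ by \eqref{dj}. Lemma \ref{l6} excludes $\gamma<-1/2$, and it forces $\sigma=0$ if $\gamma>-1/2$. This is (a) or (b). When $\gamma<0$ the upper endpoint is finite \cite[Theorem 1.2.1]{HF}.

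\medskip\noindent\textbf{Case 2: $\LL$ contains a point $(0,g_*)$.}
By \eqref{law} it contains only one point of this form. So \eqref{shift1} shows that every shift of $g_*$ is a multiple of $g_*$. By Lemma \ref{l3} we may rescale $a_n$ so that $g_*=e_{-\beta}$ for some $\beta\in\R$. Up to translation, $\mu$ is then the law of $e_\beta(Z)$. It is also the law of $f_*(G)$, where now
\[
f_*=e_\beta\circ\Phi^{-1}\circ\Lambda .
\]
The function $f_*$ is continuous and strictly increasing. It is not a multiple of any $e_\gamma$, since normal, lognormal and reflected lognormal laws are not extreme value laws.

\smallskip\noindent\emph{Step 1: the possible points of $\LL$.}
If $\beta=0$, Cram\'er's theorem on the factors of the normal law gives
\begin{equation}\label{arc}
\LL\subset\{(\sqrt{1-\sigma^2}\,\nu,\ \sigma e_0):\ 0\le\sigma\le1\}.
\end{equation}
So (c) holds with $\sigma_n=\min(g_n(1),1)$.

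If $\beta\ne0$, we claim that
\begin{equation}\label{two}
\LL\subset\{(0,g_*),\ (f_*,0)\}.
\end{equation}
Let $(f,g)\in\LL$ with $f\ne0$. By \eqref{law} and \eqref{shift1},
\[
\beta\{f(G)-g(Z+u)\}\eqd A(u)e^{\beta Z}+C(u).
\]
The laws on the left are mutually absolutely continuous, and $C(u)$ is the left end of their common support. So $C$ is constant, and by adding a constant to $f$ we may take $C=0$. For almost every $z$ we can then define $\chi(z)=\E\exp(i\log[\beta\{f(G)-g(z)\}])$. We have
\[
\Psi(u):=\int\chi(z)\varphi(z-u)\,dz=\exp\{i\log A(u)-\beta^2/2\},\qquad u\in\R .
\]

Since $|\chi|\le1$, the function $\Psi$ is entire, $|\Psi(u)|\le\exp\{(\operatorname{Im}u)^2/2\}$, and $\Psi'$ is bounded on $\R$. The identity $\Psi(u)\overline{\Psi(\bar u)}=e^{-\beta^2}$ holds on $\R$, hence everywhere, so $\Psi$ has no zeros. By Hadamard's theorem $\Psi=e^P$ with $P$ a polynomial. As $P'=\Psi'/\Psi$ is bounded on $\R$, it is constant. By continuity of $A$ we get $A(u)=e^{\kappa u}$ for some real $\kappa$.

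By \eqref{shift1}, $f/A(u)$ stays in a compact set as $u$ ranges over $\R$. Since $f\ne0$, this forces $\kappa=0$. Now $f(G)-g(Z+u)$ and $f(G)-g(Z)$ have the same law and are pointwise ordered, so they are almost surely equal. Hence $g$ is constant, and $f=f_*$ by \eqref{law}. This proves \eqref{two}.

\smallskip\noindent\emph{Step 2: the maximum is often negligible.}
By \eqref{arc} and \eqref{two}, every limit point of $f_n$ is a multiple of $f_*$. Put $\|f_n\|=f_n(1)-f_n(-1)$. We claim that, along any chain,
\begin{equation}\label{small}
\min\{\|f_{n_j}\|:\ i\le\log n_j<i+1\}\to0\qquad\text{as the integer }i\to\infty .
\end{equation}
Suppose instead that this minimum stays above some $\varepsilon>0$ for infinitely many $i$. Fix $s\in(0,1)$. Since $n_{j+1}/n_j\to1$, for these $i$ there are members $n,n'$ of the chain in $[e^i,e^{i+1})$ with $n'/n\to e^s$. Along a subsequence, both $f_n$ and $f_{n'}$ converge to positive multiples of $f_*$. By \eqref{shift2}, $f_*^s$ is a multiple of $f_*$. As $s$ was arbitrary, Lemma \ref{l3} makes $f_*$ a multiple of some $e_\gamma$, which is false.

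\smallskip\noindent\emph{Step 3: the upper endpoint is finite.}
Let $j(i)$ attain the minimum in \eqref{small}. Along $n=n_{j(i)}$ we have $f_n\to0$, hence $g_n\to g_*$. By \eqref{dj} there is $i_0$ such that
\[
h(i+1)-h(i)\le a_n\|f_n\|\le\tfrac12d_{j(i)},\qquad i\ge i_0 .
\]
The $d_{j(i)}$ are increments of $h$ over nonoverlapping intervals. If $i_0$ is large enough, the $i$th interval lies in $[0,i]$. Summing over $i_0\le i<I$ gives
\[
h(I)-h(i_0)\le\tfrac12\{h(I)-h(0)\}.
\]
So $h$ is bounded. This completes the proof when $\beta=0$.

\smallskip\noindent\emph{Step 4: conclusion for $\beta\ne0$.}
Suppose that $(f_*,0)\in\LL$. Then $\mathcal N=\{n:\|f_n\|>\|f_*\|/2\}$ is infinite, and $(f_n,g_n)\to(f_*,0)$ along $\mathcal N$ by \eqref{two}. By \eqref{shift0} and \eqref{two}, the same convergence holds along the indices $m(n,1)$, $n\in\mathcal N$. So $m(n,1)\in\mathcal N$ for all large $n\in\mathcal N$.

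All members of a chain are at least $\exp(t_{n_0})$. A chain started at a large $n_0\in\mathcal N$ therefore stays in $\mathcal N$, which contradicts \eqref{small}.

Thus $f_n\to0$ and $g_n\to e_{-\beta}$ locally uniformly. Along a chain, $t_{n_{j+2}}-t_{n_j}\sim2k_{n_j}^{-1/2}$, and so
\[
\frac{d_{j+1}}{d_j}\to\frac{e_{-\beta}(2)-e_{-\beta}(1)}{e_{-\beta}(1)}=e^{-\beta}.
\]
By Step 3, $\sum d_j<\infty$. Hence $\beta>0$, which is (d). \qed

\subsection*{Proof of Corollary \ref{c3}}
Here $h'(t)=r(e^{-t})$. By the uniform convergence theorem for regularly varying functions,
\[
a_nf_n(x)=r(1/n)\{e_\gamma(x)+o(1)\},\qquad a_ng_n(x)=\frac{r(k/n)}{\sqrt k}\{x+o(1)\}.
\]
Apply Lemma \ref{l1}, and note that $\omega_n=k^{-\gamma-1/2+o(1)}$ by \eqref{potter}. For the standard normal law, $r(u)\sim(2\log(1/u))^{-1/2}$. \qed

\section{Examples}\label{sec3}

In each example $F$ is the law of $h(E)$, where $E$ is standard exponential and $h$ is the function specified.

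\subsection{All the limits occur}
Let $k=[\sqrt n]$, so that $\log n=2t_n+o(1)$ and $\sqrt k\sim e^{t_n/2}$. By Corollary \ref{c3}:
\begin{itemize}
\item $h'(t)=e^{\gamma t}$ gives (a) if $\gamma>-1/2$, and (c) if $\gamma<-1/2$;
\item $h'(t)=(1+t)^pe^{-t/2}$, with $p\in\R$, gives (b) with $\sigma=2^{-p}$;
\item $h'(t)=\exp(\sqrt t-t/2)$ gives (b) with $\sigma=0$.
\end{itemize}
For $h(t)=-\exp(-2\beta e^{t/2})$ we have $h(t_n+x/\sqrt k)/h(t_n)\to e^{-\beta x}$ and $h(\log n+x)/h(t_n)\to0$. This gives (d) with $a_n=\beta|h(t_n)|$.

\subsection{The sequence $\sigma_n$ in (c) need not converge}
Keep $k=[\sqrt n]$ and let $h'(t)=\exp\{-t-v(t)-w(t)\}$, with $v$ and $w$ as follows. The function $v$ is a sum of symmetric triangular bumps of height $y_j$ supported on $|t-y_j|\le1/j$. The function $w$ is $\sum_jw_j(t-2y_j)$, where $w_j$ is Lipschitz, vanishes for $|x|\ge j+1$, and equals $-x-\log\nu'(x)$ for $|x|\le j$. Let $y_j\ge j$ increase so fast that all these supports are disjoint and $|w(t)|+|w'(t)|=o(t)$.

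Then $(\log h')'(t)=O(t^2)$, so $a_ng_n(x)=\{x+o(1)\}h'(t_n)/\sqrt k$. When $v(t_n)=0$, we have $h'(t_n)/\sqrt k=e^{-(3/2+o(1))t_n}$, while $|a_nf_n(x)|\le e^{-(2+o(1))t_n}$. When $|t_n-y_j|<1/j$, we have $a_nf_n(x)=e^{-2y_j}\{\nu(x)+o(1)\}$.

So (c) holds, with $a_n^2=h'(t_n)^2/k$ and $\sigma_n=1$ in the first situation, and with $a_n^2=h'(t_n)^2/k+e^{-4y_j}$ in the second. At the first $n$ with $t_n\ge y_j$ we have $h'(t_n)/\sqrt k\sim e^{-5y_j/2}$, and $\sigma_n\to0$ along these $n$. Thus $T_n$ is asymptotically normal, but its fluctuations come in turn from $X_{n-k,n}$ and from $X_{n,n}$.

\subsection{Without monotonicity of $k$, every law is a limit}\label{univ}
A similar phenomenon for a single order statistic is due to Balkema and de Haan \cite{BH}. Take $k_n=[n/j]$ with $j=[\log^2n]$. This sequence satisfies (K). It also satisfies \eqref{growth}, since $\lambda k_n-k_{[\lambda n]}\ge\lambda n/\{j(j+1)\}-\lambda$ for large $n$.

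Let $\mu$ be any law, and choose $g$ nondecreasing so that $-g(Z)$ has law $\mu$. Choose continuous nondecreasing functions $p_i$, constant on $(-\infty,-i]$ and on $[i,\infty)$, with $|p_i|\le i$ and $p_i\to g$ at the continuity points of $g$. With $\delta_i=\sqrt i\,e^{-\sqrt i/2}$, put
\[
h(t)=\int_0^te^{-\sqrt y}\,dy+\sum_{i\ge1}i^{-3}p_i\Big(\frac{t-\log i}{\delta_i}\Big).
\]
The series varies by $O(e^{-t})$ on $[t,\infty)$. So $F\in D(\Lambda)$ with $r(e^{-t})=e^{-\sqrt t}$. As $h$ is bounded, continuous and strictly increasing, (H1) and (H2) hold.

Take $a_n=j^{-3}$. Then $r(1/n)=o(a_n)$, so $f_n\to0$. Also $t_n=\log j+O(1/k)$ and $\delta_j\sqrt k\to1$. For large $n$, only the $j$th term of the series varies between $t_n$ and $t_n+x/\sqrt k$, and the integral varies there by $o(a_n)$. Hence $g_n\to g$ in $\M$. By Lemma \ref{l1}, $W_n+c_n$ converges in law to $\mu$ for suitable $c_n$.

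\subsection{(H1) and (H2) do not guarantee a limit law}
Take $F$ from Section \ref{univ} with $\mu$ nondegenerate, and take $k=[n/\log^2n]$, which satisfies (KM). Along $n=\lceil e^{\sqrt j}\rceil$ we again have $t_n=\log j+O(1/k)$ and $\delta_j\sqrt k\to1$. For a suitable $x$, the increment $h(t_n+x/\sqrt k)-h(t_n-x/\sqrt k)$ is then of order $j^{-3}$, whereas $r(1/n)=o(j^{-3})$. So (a) fails. By Corollary \ref{c1}, no normalization of $T_n$ has a nondegenerate limit.

\section{Conclusions}\label{sec4}

Under (KM), the limit laws of $T_n$ and their domains of attraction are completely determined, with no hypothesis on $F$. Consistency of $T_n$ does not imply \eqref{Ac}, as Lo \cite{Lo} observed. In contrast, the limit \eqref{HR} along a single sequence satisfying (KM) does imply it. Within the Gumbel domain, \eqref{osc} is the exact condition for the Gumbel approximation on which tests based on $T_n$ rely.

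Section \ref{univ} shows that the monotonicity of $k$ cannot simply be omitted. We do not know whether the list of limits stays the same for nondecreasing sequences that violate \eqref{growth}.

\end{document}
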